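# Multifacility Ordered Median Problems on Networks: One Spanning Tree for All Convex Objectives

Claude

*Autonomous unpublished manuscript*

We prove that every connected network with $M$ nodes and nonnegative node weights has a single spanning tree that approximates every convex ordered median objective, for every number and every placement of facilities. The factor is $O(\log^3 M)$ when the positive node weights are equal, and $O(m^4\log^{13}M)$ when they lie in $m$ dyadic ranges. The tree is computed deterministically in polynomial time. For nonconvex objectives, we obtain a bound on every order statistic with a small shift of rank. Lower bounds of $\Omega(\log M)$ and $\Omega(\sqrt m)$ show that the factor must depend on both parameters.

## 1. INTRODUCTION

The ordered median function was brought to network location by Nickel and Puerto [19] so that the median, center, centdian and $k$-centrum problems could be handled by one theory. Kalcsics, Nickel and Puerto [18] studied the multifacility problem with two-valued modeling weights. They found a finite dominating set and a polynomial algorithm for trees. They also proposed to reduce general networks to trees by the methods of Bartal [6] and Charikar et al. [12].

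Those methods control distances on average. The same is true of their optimal version [15] and of their counterparts for spanning trees [2, 4, 16]. Averages suffice for the median, but not for the center (see Example 1). We therefore ask whether a network can be replaced by one of its own spanning trees, chosen before the objective, the number of facilities and their positions are known. We show that it can, for all convex objectives, with a loss polylogarithmic in the number of nodes and in the ratio of the positive node weights.

Single trees with other universal properties are known. Räcke's tree [20] approximates all cuts but is not a subgraph. A Ramsey spanning tree [1] approximates all distances from a large set of nodes, but the remaining nodes may determine the cost of a location. The closest work is on universal Steiner trees, by Busch et al. [7, 8]. These are spanning trees that approximate the cost of connecting any terminal set to a root. We follow their plan of building nested partitions and then a tree that respects them, but need different partitions and a different tree construction. For minimizing one convex objective with unit node weights, constant-factor algorithms are known [9, 11]. We do not improve those ratios: our subject is the approximation of all solutions at once.

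Let $\mathcal N=(\mathcal G,l)$ be a connected undirected network with node set $V$, $|V|=M\ge2$, and positive edge lengths. Write $\mathcal P(\mathcal G)$ for the set of its points, including interior points of edges, and $d$ for the shortest path distance. Put
$$L:=\lfloor\log_2M\rfloor+1 .$$
For $C\subseteq V$, $\operatorname{diam}C$ always denotes the diameter of the subnetwork **induced** by $C$.

The nodes have weights $w_v\ge0$, not all zero. The **weight classes** are the nonempty sets
$$V_c:=\{v:2^c\le w_v<2^{c+1}\},\qquad c\in\mathbb Z,$$
and $m$ is their number. For integer weights bounded by $W$, we have $m\le1+\log_2W$.

For a finite nonempty set $X\subseteq\mathcal P(\mathcal G)$, let $d_{(1)}(X)\le\dots\le d_{(M)}(X)$ be the sorted values $w_vd(v,X)$. For $\Lambda=(\lambda_1,\dots,\lambda_M)\ge0$, the **ordered median function** is
$$\mathrm{OM}_\Lambda(X):=\sum_{i=1}^M\lambda_i\,d_{(i)}(X).$$
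We call $\Lambda$ **convex** if $\lambda_1\le\dots\le\lambda_M$. The four classical objectives above are convex.

Given a spanning tree $T$, we cut each edge outside $T$ at its midpoint and leave the halves attached to their end nodes. The midpoint goes with one fixed half. The resulting tree has the same points as $\mathcal N$, and its distance satisfies $d_T\ge d$. A superscript $T$ marks quantities computed with $d_T$. Our main result (Theorem 8 and Corollary 9) gives a spanning tree with
$$\mathrm{OM}_\Lambda(X)\le \mathrm{OM}^T_\Lambda(X)\le O(m^4\log^{13}M)\,\mathrm{OM}_\Lambda(X)$$
for all $X$ and all convex $\Lambda$. For $m=1$, the factor is $O(\log^3M)$.

Section 2 turns nested partitions into a spanning tree. Section 3 constructs the partitions. Section 4 contains the main theorem, the algorithm and the lower bounds, and Section 5 concludes.

## 2. FROM NESTED PARTITIONS TO A SPANNING TREE

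We first show why bounds on expected distances are not enough.

**Example 1.** *Take $n\ge2$ triangles $o,a_i,b_i$ sharing the node $o$, with unit node weights. The edges $[a_i,b_i]$ have length 1 and the others have length $n$. Choose $j$ uniformly at random, and delete $[a_j,b_j]$ and all $[o,b_i]$ with $i\ne j$. Every distance grows by a factor of at most 3 in expectation. The optimal $(n+1)$-center value of the network is at most 1. In each of the trees it is at least $n/2$, because $o,a_1,\dots,a_n,b_j$ are pairwise at distance at least $n$.*

Our tree will instead keep every cluster of a given hierarchy small. The difficulty is that a shortest path may enter and leave a cluster many times. Forcing it to stay inside each cluster can lengthen it greatly, while two paths through one cluster can pull that cluster apart in the tree. We therefore select pieces of shortest paths so that each cluster meets only one piece and each trip changes pieces only $O(L)$ times.

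The selection uses stable matchings. Suppose that each vertex of a graph ranks its incident edges strictly. A **stable half-matching** gives each edge $e$ a value $x_e\in\{0,\frac12,1\}$ so that:

- the values at each vertex sum to at most 1;
- each edge $e$ is *dominated* at one of its ends $u$, meaning that the edges which $u$ ranks at least as high as $e$ have total value 1.

Tan [21] proved that a stable half-matching always exists and can be found in polynomial time. See [3] for this formulation.

Parallel edges may be allowed, by a gadget of Cechlárová and Fleiner [10]. Replace each edge $e=[u,v]$ by a new cycle $y_1\dots y_6$ and edges $uy_1$, $vy_4$, which take the place of $e$ in the rankings of $u$ and $v$. Each $y_i$ ranks the edge to its successor first and the edge to its predecessor last. Domination of the cycle edges forces the values at each $y_i$ to sum to 1. Hence $x_{y_1y_2}=x_{y_3y_4}$, $x_{y_4y_5}=x_{y_6y_1}$ and $x_{uy_1}=x_{vy_4}$. Give $e$ this last value. If $uy_1$ is dominated at $y_1$ and $vy_4$ at $y_4$, then $x_{y_6y_1}=x_{y_3y_4}=0$, so $x_e=1$. Thus $e$ is dominated at $u$ or $v$ in every case.

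**Lemma 1.** *Given $n$ finite sequences, there is a set $Z$ of at most $2n/3$ elements with the following property. If each sequence is cut just before its first element in $Z$, and is kept whole when it has none, then no element occurs in two of the resulting sequences.*

**Proof.** Form a multigraph whose vertices are the sequences. For each element $z$ common to two sequences, join them by an edge labeled $z$. Each sequence ranks its edges by the first occurrence of their labels, earlier being better, and breaks ties arbitrarily.

Take a stable half-matching. Its positive edges form paths and cycles. In a component with $k\ge2$ vertices, $\lceil k/2\rceil\le2k/3$ of these edges cover all vertices. Let $Z$ be the set of labels of the covering edges.

Suppose that $z$ occurs in two of the original sequences. The corresponding edge is dominated at one of them. That sequence has a positive edge, and the labels of all its positive edges first occur no later than $z$. One of these labels is in $Z$, so the cut removes $z$ from that sequence. ∎

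For the next two results, consider a network whose node set is partitioned into a nonempty set $R$ of **roots** and at most $M$ **blocks**. Assume that every node $v$ has finite distance $\varphi(v)$ to $R$. A **highway** is a nonempty initial segment of a shortest path to $R$ that contains no root. Its **exit** is the next node of that path. The name, and the idea of reserving such paths for the tree, come from [2, 8].

**Lemma 2.** *There is a family of highways, with ranks in $\{1,\dots,2L\}$, such that:*

1. *each block meets exactly one highway;*
2. *the exit of each highway is a root or lies in a block whose highway has higher rank.*

**Proof.** For each block $A$, fix a shortest path $P_A$ from a node of $A$ to $R$. Let $\pi_A$ be the sequence of blocks that it visits. Let $\mathcal S_1$ be the set of all blocks, and obtain $\mathcal S_{k+1}$ by applying Lemma 1 to the sequences $\pi_A$, $A\in\mathcal S_k$. Since $(2/3)^{2L}M<1$, the set $\mathcal S_{2L+1}$ is empty.

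For $k=2L,\dots,1$, call a block *used* if it meets a highway of rank greater than $k$. For each unused $A\in\mathcal S_k$, take the longest initial segment of $P_A$ avoiding the roots and the used blocks, and give it rank $k$.

After this step, every block of $\mathcal S_k$ meets a highway. By the preceding step, every block of $\mathcal S_{k+1}$ was used. The highways of rank $k$ therefore avoid $\mathcal S_{k+1}$, and Lemma 1 shows that no block meets two of them. This proves property 1. Property 2 follows from the maximality of the segments. ∎

The following consequence is a form of the cluster aggregation theorem of [7].

**Corollary 3.** *Suppose that $\operatorname{diam}A\le\delta$ for every block $A$. Then the blocks can be assigned to roots so that each node $v$ of a block has a walk to its root of length at most $\varphi(v)+4L\delta$. Except for its last node, this walk lies in blocks assigned to that root.*

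**Proof.** From $v$, move inside its block to the highway, follow the highway to its exit, and repeat until a root is reached. This root depends only on the first highway, and we assign to it all blocks meeting that highway.

There are at most $2L$ moves inside blocks. Each has length at most $\delta$ and raises $\varphi$ by at most $\delta$. Along a highway, including the edge to its exit, the length traveled equals the decrease of $\varphi$. ∎

Busch et al. [8] build a tree respecting a hierarchy in which small balls meet few clusters, with a loss that depends on the parameters of the hierarchy. The next lemma needs no assumption on balls and loses only a constant.

**Lemma 4.** *Let $\mathcal A_0,\dots,\mathcal A_H$ be partitions of $V$, each refining the next, where $\mathcal A_0$ consists of singletons and $\mathcal A_H=\{V\}$. Suppose that $\operatorname{diam}C\le\Delta_i$ for $C\in\mathcal A_i$, and that $\Delta_i\ge8L\Delta_{i-1}$. Then there is a spanning tree $T$ with $d_T(u,v)\le5\Delta_i$ whenever $u$ and $v$ lie in one cluster of $\mathcal A_i$.*

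**Proof.** We describe a recursive procedure whose input is a cluster $C\in\mathcal A_i$ and a nonempty set $R_C\subseteq C$. It gives each node of $C\setminus R_C$ one pointer to a neighbor in $C$. We claim that the pointers lead from every node of $C$ to $R_C$ along a path of length at most $2\Delta_i$.

For $i=0$ there is nothing to do. For $i>0$, work in the subnetwork induced by $C$. Let $R$ be the union of the clusters of $\mathcal A_{i-1}$ meeting $R_C$, and take the other clusters of $\mathcal A_{i-1}$ in $C$ as blocks. Apply Lemma 2. Each highway node points to the next node of its highway, and the last one points to the exit. Then recurse on each $A\in\mathcal A_{i-1}$ contained in $C$. If $A$ meets $R_C$, use $R_A:=A\cap R_C$. Otherwise let $R_A$ be the intersection of $A$ with its highway.

Following pointers, we alternate between descents to a set $R_A$ inside a cluster $A$ and journeys along highways of increasing rank. We reach $R_C$ after at most $2L$ journeys and $2L+1$ descents. Each descent has length at most $2\Delta_{i-1}$ and raises $\varphi$ by at most $\Delta_{i-1}$. Initially $\varphi\le\Delta_i$. The total length is therefore at most
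$$\Delta_i+2L\Delta_{i-1}+2(2L+1)\Delta_{i-1}\le2\Delta_i,$$
which proves the claim.

Start with a single node as $R_V$. The pointers then form a spanning tree $T$. For each $C\in\mathcal A_i$, the set $R_C$ is either that single node or lies on one highway. This highway belongs to $T$ and is a shortest path in the subnetwork induced by a superset of $C$. Any two nodes of $R_C$ are thus at tree distance at most $\Delta_i$. Adding the paths from $u$ and $v$ to $R_C$ gives $5\Delta_i$. ∎

## 3. PADDED PARTITIONS

Facilities may be placed everywhere except in one cluster. A small total boundary is therefore not enough: every cluster must have a small boundary of its own, in every weight class. The condition resembles the small boundary property of Christ's dyadic cubes in doubling spaces [14]. Fix $0<\varepsilon\le1$.

**Definition 5.** *A partition of $V$ is **$\sigma$-padded** if each cluster $C$ has a possibly empty **kernel** $K\subseteq C$ such that every node within distance $\sigma$ of $K$ belongs to $C$, and*
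$$|C\cap V_c|\le(1+\varepsilon)\,|K\cap V_c|\quad\text{for every weight class }V_c .$$

We grow clusters in rounds, each of which halves the number of uncovered blocks, as in Awerbuch and Peleg [5]. A growing cluster may run into an older one before its boundary becomes small. To prevent this, we surround the older clusters by a buffer of many layers. One growth step goes only one layer deeper into the buffer, but a long way in all other directions. The buffer is then filled from the side of the older clusters. In this way, everything a new cluster acquires later fits within one more growth step.

**Lemma 6.** *Let $\sigma>0$, and let $V$ be partitioned into blocks $A$ with $\operatorname{diam}A\le\sigma/(4L)$. Then there is a $\sigma$-padded partition into unions of blocks whose clusters satisfy $\operatorname{diam}C\le\rho\sigma$, where $\rho=O(\varepsilon^{-2}m^2L^6)$.*

**Proof.** Put
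$$\kappa:=2\lceil2mL/\varepsilon\rceil,\qquad J:=L\kappa,\qquad S:=3LJ\sigma .$$
All sets constructed below are unions of blocks. Let $N(Y)$ be the union of the blocks at distance at most $\sigma$ from $Y$, with $N(\varnothing)=\varnothing$.

We describe one round. Let $F_0$ be the set covered by the existing clusters; initially it is empty. Define
$$F_{\ell+1}:=N(F_\ell),\qquad W_j:=V\setminus F_{J-j}\quad(0\le j\le J).$$
Then $W_J=V\setminus F_0$ and $N(W_j)\subseteq W_{j+1}$.

For $Y\subseteq W_0$, put $B_0(Y):=Y$. For $j<J$, let $B_{j+1}(Y)$ be the union of the blocks that can be reached from $B_j(Y)$ by a path of length at most $S$ inside $W_{j+1}$. The set $B_j(Y)$ is the union of the sets $B_j(A)$ over the blocks $A\subseteq Y$. A path of length at most $\sigma$ starting in $W_j$ stays in $W_{j+1}$, so
$$N(B_j(Y))\subseteq B_{j+1}(Y).\tag{1}$$
For a single block $A$ and $j\le J$,
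$$\operatorname{diam}B_j(A)\le\sigma+2j(S+\sigma)\le5JS.\tag{2}$$

*Step 1: seeds.* Let $U$ be the set of blocks in $W_0$. For $A\in U$, put $Y_0:=A$. For $0\le k<L$, let $Y_{k+1}$ be the union of the blocks $A'\in U$ such that
$$B_{(k+1)\kappa}(A')\cap B_{(k+1)\kappa}(Y_k)\ne\varnothing .$$
Choose $A$ and $k$, with $k$ as large as possible, such that $Y_k$ contains at least $2^k$ blocks. Then $k<L$, and $Y_{k+1}\supseteq Y_k$ contains fewer than $2^{k+1}$ blocks. Record $Y_k$ as a *seed of order $k$*, delete the blocks of $Y_{k+1}$ from $U$, and repeat until $U$ is empty.

The seeds contain at least half of the blocks of $W_0$. Deleting blocks from $U$ can only shrink the sets $Y_k$, so the orders of successive seeds do not increase. By the deletion rule, the sets $B_{(k+1)\kappa}(Y)$, taken over the seeds $Y$ with their orders $k$, are therefore pairwise disjoint.

*Step 2: new clusters.* Let $Y$ be a seed of order $k$, and write $B_j=B_j(Y)$. Among the $\kappa/2$ indices $j=k\kappa,k\kappa+2,\dots,(k+1)\kappa-2$, choose one with
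$$|B_{j+2}\cap V_c|\le(1+\varepsilon)|B_j\cap V_c|\quad\text{for all }c.\tag{3}$$
Such an index exists, because each class violates (3) for at most $1+\log_{1+\varepsilon}M<2L/\varepsilon$ of them.

Open a new cluster, initially equal to its *core* $B_{j+1}$, with kernel $B_j$. The cores are disjoint from each other and from $F_0$. Since $j\ge k\kappa$, any two nodes of a core are connected through a chain of at most $2k+1$ intersecting sets $B_{j+1}(A')$ with $A'\subseteq Y$. By (2),
$$\operatorname{diam}B_{j+1}\le5(2L-1)JS.\tag{4}$$

*Step 3: filling the buffer.* For $\ell=1,\dots,J$, cover the uncovered blocks of $F_\ell$, if any, as follows. Apply Corollary 3 to the subnetwork induced by $F_\ell$, with its covered nodes as roots, and add each uncovered block to the cluster containing its root. The set $F_{\ell-1}$ is already covered, so $\varphi\le2\sigma$. Each added node is thus joined to the previous part of its cluster by a walk of length at most $3\sigma$ inside the cluster.

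This ends the round. The blocks still uncovered lie in $W_0$ and outside the seeds, so their number has been at least halved. After $L$ rounds, all blocks are covered.

Consider a final cluster $C$, using the notation of the round in which it was opened. We claim that $C\subseteq W_{j+1}$. Its core avoids $F_{J-j-1}$, and it can gain blocks at stage $\ell$ of Step 3 only if it already meets $F_\ell$. In that round it therefore gains blocks only at stages $\ell\ge J-j$. These blocks lie outside $F_{\ell-1}$, hence in $W_{j+1}$. Blocks gained in later rounds lie in $W_0$. This proves the claim.

There are at most $LJ$ filling stages in total. Every node of $C$ is thus joined to the core by a path of length at most $S$ inside $C\subseteq W_{j+1}$. It follows that
$$B_{j+1}\subseteq C\subseteq B_{j+2}.$$
By (1) and (3), $B_j$ is a kernel of $C$. By (4), $\operatorname{diam}C\le10LJS=30L^4\kappa^2\sigma$. ∎

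For one weight class, a much smaller diameter is possible. We use the objective of entropy-constrained vector quantization [13], which adds an entropy term to the median cost. The strict concavity of this term prevents any cluster from having many nodes near its boundary.

**Lemma 7.** *If $m=1$, Lemma 6 holds with $\rho=1000L/\varepsilon$.*

**Proof.** Let $D$ be the weight class, and put $\tau:=3\sigma$, $\eta:=\varepsilon/3$ and $r:=8\tau/\eta$. Allocate each $v\in D$ to a center $z(v)\in D$. Let $D_z$ be the set allocated to $z$, put $n_z:=|D_z|$, and define
$$E:=\sum_{v\in D}d(v,z(v))-r\sum_z n_z\ln n_z .$$
Call $z$ *open* if $n_z>0$. For open $z$, choose a rational $q_z>0$ within $\tau/4$ of $r\ln(2M/n_z)$, and put $g_z(x):=d(x,z)+q_z$. Define
$$I_z:=\{v\in D_z:\ g_{z'}(v)\le g_z(v)+\tau\text{ for some open }z'\ne z\},$$
$$O_z:=\{v\in D\setminus D_z:\ g_z(v)\le g_{z(v)}(v)+\tau\}.$$

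Start with $z(v)=v$ and apply the following moves as long as possible, updating these quantities after each move.

- (a) If $d(v,z(v))>3rL$, allocate $v$ to itself.
- (b) If $|I_z|>\eta n_z$, reallocate each node of $I_z$ to a center $z'$ as in the definition of $I_z$.
- (c) If $|O_z|>\eta n_z$, reallocate all nodes of $O_z$ to $z$.

Move (a) raises the second term of $E$ by at most $r(1+\ln M)\le2rL$, so it lowers $E$ by at least $rL$. For (b) and (c), we use Taylor's inequality
$$n'\ln n'\ge n\ln n+(n'-n)(1+\ln n)+\frac{(n'-n)^2}{2\max\{n,n'\}}\qquad(n>0,\ n'\ge0).$$
Suppose that $k$ nodes move. The changes in the counts sum to zero. Hence the distances and the linear terms together raise $E$ by at most $3\tau k/2$, including the rounding errors in the $q_z$. Since $k>\eta n_z$, the quadratic term at $z$ lowers $E$ by at least
$$\frac{rk^2}{2(n_z+k)}\ge\frac{r\eta k}{4}=2\tau k .$$
The other quadratic terms can only lower it further.

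Every move therefore lowers $E$ by at least $\tau/2$. Initially $E=0$, and always $E\ge-rM\ln M$. The process stops after $O(ML/\varepsilon)$ moves. At that point $|I_z|,|O_z|\le\eta n_z$ for all open $z$, and $g_{z(v)}(v)\le6rL$ for all $v\in D$.

Attach a new root to each open center $z$ by an edge of length $q_z$, so that $\varphi=\min_zg_z$ on $V$. Apply Corollary 3. If a node $x$ is assigned to the root at $z$, its walk shows that
$$g_z(x)\le\varphi(x)+\sigma.\tag{5}$$

Consider the walks of the nodes within distance $\sigma$ of $D$. They have length at most $6rL+2\sigma$. Let $C_z$ be the union of the blocks met by those walks that end at the root at $z$. The sets $C_z$ are disjoint, and all walks defining $C_z$ pass through $z$. Thus
$$\operatorname{diam}C_z\le2(6rL+3\sigma)\le1000L\sigma/\varepsilon .$$
Every remaining block avoids $D$ and becomes a cluster with empty kernel.

It remains to check that $K_z:=D_z\setminus I_z$ is a kernel of $C_z$. Let $v\in K_z$ and $d(x,v)\le\sigma$, with $x$ assigned to the root at $z'$. By (5),
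$$g_{z'}(v)\le g_{z'}(x)+\sigma\le g_z(x)+2\sigma\le g_z(v)+\tau .$$
Since $v\notin I_z$, we have $z'=z$, so $x\in C_z$. Also by (5), $C_z\cap D\subseteq D_z\cup O_z$. Hence
$$|C_z\cap D|\le(1+\eta)n_z\le(1+\varepsilon)(1-\eta)n_z\le(1+\varepsilon)|K_z|.\qquad∎$$

## 4. ONE TREE FOR ALL FACILITY SETS

**Theorem 8.** *Let $\mathcal N$ be a connected undirected network with positive edge lengths and nonnegative node weights in $m$ classes, and let $0<\varepsilon\le1$. There is a spanning tree $T$ such that, for every finite nonempty $X\subseteq\mathcal P(\mathcal G)$ and every $t\ge0$,*
$$|\{v:w_vd_T(v,X)>\alpha t\}|\le(1+\varepsilon)\,|\{v:w_vd(v,X)>t\}|.\tag{6}$$
*Here $\alpha=O(\varepsilon^{-4}m^4\log^{13}M)$ in general, and $\alpha=O(\varepsilon^{-2}\log^3M)$ if $m=1$.*

**Proof.** Take $\rho\ge2$ from Lemma 6, or from Lemma 7 if $m=1$. Let $\sigma_0$ be half the smallest edge length, and put
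$$\sigma_i:=(4L\rho)^i\sigma_0,\qquad\Delta_i:=\rho\sigma_i .$$
Let $H\ge1$ be the first index with $\Delta_H\ge\operatorname{diam}V$.

Start with the partition $\mathcal A_0$ into singletons. Since $\Delta_{i-1}=\sigma_i/(4L)$, the lemma gives, for $0<i<H$, a $\sigma_i$-padded coarsening $\mathcal A_i$ of $\mathcal A_{i-1}$ with diameters at most $\Delta_i$. Put $\mathcal A_H:=\{V\}$, which is padded for every radius. Let $T$ be the tree of Lemma 4, and put $\beta:=20L\rho^2$.

We first show that, for every class $V_c$, every $Y\subseteq V$ and every $s\ge0$,
$$|\{v\in V_c:d_T(v,Y)>\beta s\}|\le(1+\varepsilon)|\{v\in V_c:d(v,Y)>s\}|,\tag{7}$$
where the distance to the empty set is infinite. If $s\le\sigma_0$, the set on the right is $V_c\setminus Y$, and (7) is clear.

Otherwise, let $i$ be the first index with $\sigma_i\ge s$ or $i=H$. Then $\mathcal A_i$ is $s$-padded and $5\Delta_i=\beta\sigma_{i-1}<\beta s$. By Lemma 4, every node counted on the left lies in a cluster of $\mathcal A_i$ that avoids $Y$. All nodes in the kernel of such a cluster are farther than $s$ from $Y$. Summing the inequality of Definition 5 over these clusters proves (7).

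Now let $X\subseteq\mathcal P(\mathcal G)$. For $x\in X$, let $\bar x$ be the end node of the half-edge containing $x$, and let $\ell_x$ be the length of the segment from $x$ to $\bar x$. For a node, take $\bar x=x$ and $\ell_x=0$. Every node is at distance at least $\ell_x$ from $x$. For $Y:=\{\bar x:x\in X,\ \ell_x\le s\}$, we therefore have
$$d(v,X)\le s\ \Rightarrow\ d(v,Y)\le2s,\qquad d_T(v,X)\le d_T(v,Y)+s .$$
Applying (7) with $2s$ gives
$$|\{v\in V_c:d_T(v,X)>(2\beta+1)s\}|\le(1+\varepsilon)|\{v\in V_c:d(v,X)>s\}|.$$

Finally, put $\alpha:=4\beta+2$ and take $s=t/2^c$ in class $V_c$. For $v\in V_c$, the inequality $w_vd_T(v,X)>\alpha t$ implies $d_T(v,X)>(2\beta+1)s$. Likewise, $d(v,X)>s$ implies $w_vd(v,X)>t$. Summing over the classes proves (6), since nodes of weight zero appear on neither side. ∎

**Corollary 9.** *For the tree of Theorem 8, every $X$ and every $1\le k\le M$, the $k$-th largest weighted distance in the tree is at most $\alpha$ times the $\lceil k/(1+\varepsilon)\rceil$-th largest in the network. Moreover, for every convex $\Lambda$,*
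$$\mathrm{OM}_\Lambda(X)\le\mathrm{OM}^T_\Lambda(X)\le2\alpha\,\mathrm{OM}_\Lambda(X).$$

**Proof.** Let $t$ be the $\lceil k/(1+\varepsilon)\rceil$-th largest weighted distance in the network. Fewer than $k/(1+\varepsilon)$ values exceed $t$. By (6), fewer than $k$ tree values exceed $\alpha t$, which is the first assertion.

In particular, the $k$-th largest tree value is at most $\alpha$ times the $\lceil k/2\rceil$-th largest network value. The sum of the $k$ largest values therefore grows by a factor of at most $2\alpha$. A convex ordered median function is a nonnegative combination of these sums. The left inequality follows from $d_T\ge d$. ∎

Taking $\varepsilon=1$ gives the factors stated in the introduction. For nonconvex $\Lambda$, such as trimmed means, we claim only the bound with shifted ranks.

Corollary 9 holds for each $X$ separately. Hence, for convex $\Lambda$ and any fixed family of admissible facility sets, a minimizer on the tree is a $2\alpha$-approximate minimizer on the network. This establishes a reduction of the kind proposed in [18], with a larger factor. The same tree also serves for maximization, as in obnoxious location, and for the worst or expected cost over facility failures that leave at least one facility open.

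### 4.1. An Algorithm for Computing the Tree

**Algorithm 4.1**

**Input:** *A network with rational lengths and weights, and a rational $\varepsilon\in(0,1]$.*

**Output:** *A spanning tree satisfying (6).*

1. Compute the weight classes and the parameters $\rho$, $\sigma_i$ and $H$.
2. Let $\mathcal A_0$ consist of singletons and let $\mathcal A_H:=\{V\}$.
3. **FOR** $i=1,\dots,H-1$ **DO** compute $\mathcal A_i$ from $\mathcal A_{i-1}$ with $\sigma=\sigma_i$, using Lemma 7 if $m=1$ and Lemma 6 otherwise.
4. **RETURN** the tree of Lemma 4.

The algorithm is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. Indeed, $H$ is at most logarithmic in the ratio of the diameter to the smallest edge length. Each use of Lemma 2 needs at most $2L$ stable half-matchings, in multigraphs with at most $M^3$ edges. Lemma 6 uses polynomially many shortest path computations and at most $LJ$ applications of Corollary 3. Lemma 7 makes $O(ML/\varepsilon)$ moves. Lemma 4 applies Lemma 2 at most once per cluster.

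### 4.2. Lower Bounds

Both parameters in the factor are needed, even for the median objective with facilities at nodes.

**Proposition 10.** *Let $\Lambda=(1,\dots,1)$. In each of the following cases, there are arbitrarily large networks in which every spanning tree $T$ has a set $X\subseteq V$ with $\mathrm{OM}^T_\Lambda(X)/\mathrm{OM}_\Lambda(X)$ of the stated order:*

1. *$\Omega(\log M)$, with unit lengths and weights;*
2. *$\Omega(\sqrt m)$, with an outerplanar graph and $m=M$.*

**Proof.** For the first case, use cubic expanders [17]. For a fixed $\gamma>0$, there are arbitrarily large cubic graphs in which every set $Z$ of at most $M/2$ nodes has at least $\gamma|Z|$ outside neighbors.

A spanning tree of such a graph has an edge whose removal leaves a part $Y$ with $(M-1)/3\le|Y|\le M/2$. Put $X:=V\setminus Y$. By expansion, for each integer $s\ge0$, at most $M(1+\gamma)^{-s}$ nodes are farther than $s$ from $X$. Thus $\mathrm{OM}_\Lambda(X)=O(M)$. In the tree, all of $Y$ is served by one end of the chosen edge. Fewer than $3\cdot2^s$ nodes lie within distance $s$ of that end, so $\mathrm{OM}^T_\Lambda(X)=\Omega(M\log M)$.

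For the second case, take a path $v_1,\dots,v_n$ with unit edges and weights $w_{v_j}=2^j$. Join a node $y$ of weight $2^{n+1}$ to every $v_j$ by an edge of length $\sqrt n$. Then $m=M=n+1$.

If $T$ omits $[v_j,v_{j+1}]$, take $X=\{y,v_{j+1},\dots,v_n\}$. The network cost is at most $\sum_{i\le j}2^i(j+1-i)<4\cdot2^j$, while the tree cost is at least $2^j\sqrt n$.

Otherwise $T$ contains the whole path and exactly one edge at $y$. Let $X$ consist of an end of the path farthest from that edge. The network cost is at most $3\cdot2^{n+1}\sqrt n$, while the tree cost is at least $2^{n+1}(n-1)/2$. ∎

## 5. CONCLUSIONS

All convex ordered median objectives on a network are approximated by one of its spanning trees, for all facility sets at once. The loss is polynomial in $\log M$ and in the number $m$ of weight classes, and it must grow with each of them. The tree can be computed in polynomial time from the lengths and node weights alone.

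The exponents remain open. For equal node weights, the best factor lies between $\Omega(\log M)$ and $O(\log^3M)$. For general weights, a smaller value of $\rho$ in Lemma 6 would improve Theorem 8 directly, since $\alpha=O(\rho^2\log M)$.
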